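# Sharp Semidefinite Programming With Applications to the Exact Complexity of SINR-Constrained Downlink Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the exact complexity of minimizing downlink transmission power subject to signal-to-interference-plus-noise ratio (SINR) constraints and any number of null-shaping constraints. We prove that deciding whether the SINR targets can be met within a given power budget is polynomial-time equivalent to PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer. The upper bound holds for arbitrary channel correlation matrices and any number of antennas. It follows from a general result: a normalized, strictly feasible semidefinite program (SDP) with a sharp optimum can be solved to accuracy $\varepsilon$ in a number of arithmetic operations polynomial in its dimensions, $\log\kappa$ and $\log\log(1/\varepsilon)$. Here $\kappa$ is a given bound on the solution and on the sharpness constant. The lower bound already holds for multicell networks with two antennas per base station and zero-one channels. Without a budget, feasibility of such networks is at least as hard as solving simple stochastic games, and the minimal power can be doubly exponential in the number of users.**

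***Index Terms*—Computational complexity, downlink beamforming, PosSLP, separable SDP, sharp optimum, stochastic games.**

## I. INTRODUCTION

Power minimization under SINR constraints is the basic design problem of multiuser downlink beamforming. It has been solved by uplink-downlink duality [1], [2] and by SDP relaxation [3]. Huang and Palomar [4] showed that the dual of the relaxation has a unique solution. They also showed that any null vectors of the optimal dual matrices become optimal beamvectors after one linear system is solved for the powers. The problem is therefore "hidden" convex, and it is commonly described as solvable in polynomial time.

That description refers to approximating the optimal value, at a cost proportional to $\log(1/\varepsilon)$. It does not say whether the targets can be met within a given budget, because the optimal power may differ from the budget by a doubly exponentially small amount. Nor does it provide the null vectors required in [4]. Superlinear convergence is known for uplink-downlink iterations [5] and for general sharp semismooth problems [6], but these results are asymptotic or local. An explicit description of the feasible targets is available for one base station with rank-one channels [7].

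For general SDPs, exact solution in polynomially many arithmetic operations is a long-standing question [8]. It is possible when the number of variables or the matrix order is fixed [9]. General SDP feasibility is at least as hard as PosSLP [10], [11]. It is also at least as hard as simple stochastic games [12], as shown in [13] on the basis of [14]. These reductions use constraints that need not have the sign structure of SINR constraints. The closest exact classification that we know is that of [15], for the smooth polynomial equations of branching processes.

In this paper, we classify the beamforming problem with SINR and null-shaping constraints. The contributions are the following.

i) Normalized, strictly feasible SDPs with a sharp optimum can be solved with a $\log\log(1/\varepsilon)$ dependence on the accuracy. The bound is global and involves no eigenvalue gap (Theorem 3.4).

ii) Deciding whether a power budget suffices is polynomial-time equivalent to PosSLP. So is locating an optimal solution when a sufficient budget is given (Theorems 4.3 and 5.2).

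iii) Feasibility without a budget is at least as hard as simple stochastic games (Theorem 5.3).

In contrast to local convergence results, our analysis follows the error through all scales. Progress is slow only when the error is comparable to an eigenvalue of the optimal dual matrix, and there are few such scales. The idea of counting critical scales comes from the layered-step methods for linear programs [16] and Markov decision problems [17]. Our fast step is a resolvent form of Newton's method for multiple eigenvalues [18].

Section II formulates the problems. Section III treats sharp SDPs, and Section IV applies the result to separable SDPs. Section V gives the lower bounds, Section VI summarizes the classification, and Section VII concludes.

*Notation:* We write $A\bullet B=\mathrm{tr}(AB)$ for Hermitian matrices. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the Euclidean norm of a complex vector, and $\|\cdot\|_F$ is the Frobenius norm. For a real vector, $|y|=\max_m|y_m|$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-one vector. The parallel sum of $a,b\ge0$ is $a:b=ab/(a+b)$, with $0:0=0$. It is nondecreasing in both arguments.

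## II. PROBLEM FORMULATION

### A. System Model

There are $L$ single-antenna users, each served by a base station with $K$ antennas. User $m$ has beamvector $w_m$, noise power $\sigma_m^2>0$ and SINR target $\rho_m>0$. The matrix $R_{ml}\succeq0$ is the correlation matrix of the channel from the base station of user $l$ to user $m$. Null-shaping constraints are given by matrices $D_{il}\succeq0$. The optimal beamforming problem is

$$
\text{(OBP)}\quad\begin{cases}\text{minimize}&\sum_l\|w_l\|^2\\ \text{subject to}&\dfrac{w_m^HR_{mm}w_m}{\sum_{l\ne m}w_l^HR_{ml}w_l+\sigma_m^2}\ge\rho_m,\quad\forall m,\\ &w_l^HD_{il}w_l=0,\quad\forall i,l.\end{cases}
$$

Its optimal value $v(\text{OBP})$ is $+\infty$ if it is infeasible. Soft-shaping constraints with positive thresholds and indefinite shaping constraints are not considered.

### B. SDP Relaxation

Let the columns of $N_l$ be a basis of $\bigcap_i\mathrm{Null}(D_{il})$, chosen so that $N_l$ contains an identity submatrix of full order. If this subspace is zero, (OBP) is infeasible. Put

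$$
C_l=N_l^HN_l,\qquad A_{ll}=\frac{N_l^HR_{ll}N_l}{\alpha\rho_l\sigma_l^2},\qquad A_{ml}=-\frac{N_l^HR_{ml}N_l}{\alpha\sigma_m^2}\quad(m\ne l).
$$

For a large enough scale factor $\alpha$,

$$
C_l\succeq I,\qquad -A_{ml}\succeq0\ \ (m\ne l),\qquad \sum_m\|A_{ml}\|\le1. \tag{1}
$$

For rational data, $N_l$ and $\alpha$ are computable in polynomial time. The relaxation is the separable SDP

$$
\text{(P)}\quad \text{minimize }\sum_lC_l\bullet X_l\quad\text{subject to }\sum_lA_{ml}\bullet X_l\ge1\ \ \forall m,\quad X_l\succeq0\ \ \forall l.
$$

Rank-one solutions correspond to beamvectors through $\alpha w_lw_l^H=N_lX_lN_l^H$. The relaxation is exact [3], [4], so $v(\text P)=\alpha\,v(\text{OBP})$.

### C. Computational Problems

All inputs have rational real and imaginary parts, written in binary. We consider three problems.

- **BUDGET:** Given $P$, decide whether $v(\text{OBP})\le P$.
- **LOCATE:** Given $P\ge v(\text{OBP})$ and $\delta>0$, output matrices within distance $\delta$ of $w_lw_l^H$, $l=1,\dots,L$, for some optimal solution $(w_1,\dots,w_L)$.
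- **FEASIBILITY:** Decide whether $v(\text{OBP})<\infty$.

A straight-line program starts from $a_0=1$ and obtains each $a_i$ as the sum, difference or product of two earlier terms. **PosSLP** asks whether the last term is positive.

An *operation* means an addition, subtraction, multiplication, division or comparison of real numbers. Algorithms use only rational constants. We rely on two known facts.

*Fact 2.1 [10]:* On rational inputs, an algorithm with polynomially many operations can be simulated in polynomial time with a PosSLP oracle. The simulation stores straight-line programs for numerators and denominators.

*Fact 2.2 (quantifier elimination [19, Th. 14.16] and Cauchy's root bound):* There is a polynomial $\pi$ with the following property. Suppose that a subset of $\mathbb R$ is defined by an existential formula of bit length $s$, whose atoms are rational polynomial equations and inequalities of degree at most two. Then every nonzero boundary point of the set has modulus between $2^{-2^{\pi(s)}}$ and $2^{2^{\pi(s)}}$.

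A semidefinite constraint fits Fact 2.2 when written as $X=VV^H$.

## III. SHARP SEMIDEFINITE PROGRAMMING

Consider an SDP with Hermitian matrices of order $n$:

$$
\text{(D)}\quad\text{maximize } b^Ty\quad\text{subject to } Z(y)=C-\mathcal A(y)\succeq0,\qquad y\in\mathbb R^L,
$$

where $\mathcal A$ is linear. Assume the normalization

$$
C\succeq I,\qquad\|\mathcal A(d)\|\le|d|\ \ \forall d,\qquad\sum_m|b_m|\le1. \tag{2}
$$

For $\kappa\ge1$, we call (D) *$\kappa$-sharp* if it has an optimal solution $y^\star$ such that

$$
|y^\star|\le\kappa,\qquad |y-y^\star|\le\kappa\,b^T(y^\star-y)\quad\text{for all feasible }y. \tag{3}
$$

Throughout this section, (2) and (3) are assumed. We write $Z^\star=Z(y^\star)$, and $\Pi$ is the orthogonal projector onto $\mathrm{Null}(Z^\star)$.

### A. A Property of Sharp SDPs

Sharpness implies that every displacement from $y^\star$ is visible on the null space of $Z^\star$.

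*Proposition 3.1:* For every $d\in\mathbb R^L$, $\ |d|\le2\kappa^2\|\Pi\mathcal A(d)\Pi\|$. In particular, $Z^\star$ is singular.

*Proof:* See Appendix A. ■

### B. Two Ways of Reducing the Error

Put $\Lambda=1152\,n\kappa^2$. The first procedure gains a fixed factor and certifies the result. Its cost does not depend on the scale $\delta$.

*Proposition 3.2:* There is a procedure Refine$(\hat y,\delta)$, for $\hat y\in\mathbb R^L$ and $0<\delta\le1$, such that

(i) it either reports failure or returns $y$ with $|y-y^\star|\le\delta$;

(ii) it does not fail if $|\hat y-y^\star|\le\Lambda\delta/4$;

(iii) its number of operations is polynomial in $n$, $L$ and $\log\kappa$.

*Proof:* See Appendix B. ■

The second procedure is a linear least-squares problem. Its performance is governed by

$$
\omega(e)=\max_\mu\ \min\{\mu,\ e^2/\mu\}\ \le e, \tag{4}
$$

where $\mu$ ranges over the positive eigenvalues of $Z^\star$. If there is none, $\omega(e)=0$.

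*Proposition 3.3:* Suppose that $|y-y^\star|\le e$ with $e>0$, and let $W=(Z(y)+2eI)^{-1}$. Then

$$
\hat y=\arg\min_{z\in\mathbb R^L}\|WZ(z)W\|_F^2 \tag{5}
$$

is unique and satisfies $|\hat y-y^\star|\le\Lambda\,\omega(e)/16$.

*Proof:* See Appendix C. ■

Thus (5) makes a large gain unless $e$ is near an eigenvalue of $Z^\star$. Refine carries the error past those eigenvalues. Algorithm 1 combines the two without knowing the spectrum.

### C. The Algorithm

---
**Algorithm 1: Procedure for a Sharp SDP**

`Input`: the data of (D), the bound $\kappa$, and an integer $q\ge1$;

`Output`: $y$ with $|y-y^\star|\le\varepsilon=2^{-2^q}$;

1. set $y=\text{Refine}(0,1)$ and $e=1$;
2. compute $\hat y$ by (5);
3. if Refine$(\hat y,\varepsilon)$ succeeds, output its result and stop;
4. by bisection on the exponent, find a power of two $\delta\in(\varepsilon,e]$ such that Refine$(\hat y,\delta)$ succeeds and Refine$(\hat y,\delta/2)$ fails;
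5. set $y=\text{Refine}(\hat y,\delta)$ and $e=\delta$, and go to Step 2.

---

*Theorem 3.4:* Suppose that (D) satisfies (2) and is $\kappa$-sharp. Then Algorithm 1 outputs $y$ with $|y-y^\star|\le2^{-2^q}$ after at most $n(q+1)$ rounds. Its number of operations is polynomial in $n$, $L$, $\log\kappa$ and $q$.

*Proof:* See Appendix D. ■

For rational data and rational $P$, Fact 2.2 shows that $b^Ty^\star-P$ is either zero or at least doubly exponentially small in modulus. A polynomial value of $q$ therefore determines its sign. By Fact 2.1, the optimal value of such a sharp SDP, with $\kappa$ given in binary, can be compared exactly with $P$ in polynomial time with a PosSLP oracle.

## IV. SEPARABLE SEMIDEFINITE PROGRAMMING

### A. Properties of (P) and Its Dual

Let $Z_l(y)=C_l-\sum_my_mA_{ml}$ and $Z(y)=\mathrm{diag}(Z_1(y),\dots,Z_L(y))$. Parts (i) and (ii) below are forms of familiar duality properties; compare [4, Props. 4.1–4.3]. Part (iii) is the consequence that we need.

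*Proposition 4.1:* Suppose that (1) holds.

(i) Problem (P) is infeasible if and only if some nonzero $d\ge0$ satisfies $\sum_md_mA_{ml}\preceq0$ for all $l$.

(ii) If (P) is feasible, then $\{y:Z(y)\succeq0\}$ has a greatest element $y^\star$. Moreover, $y^\star\ge\mathbf1$, $\mathbf1^Ty^\star=v(\text P)$, and every $Z_l(y^\star)$ is singular.

(iii) If $v(\text P)\le\kappa<\infty$, then (D) with $b=\mathbf1/L$ satisfies (2) and is $\kappa$-sharp.

*Proof:* See Appendix E. ■

### B. Rank-One Solutions

The recovery step follows [4, Algorithm 2], with columns of a resolvent in place of exact null vectors.

---
**Algorithm 2: Procedure for a Rank-One Solution of (P)**

`Input`: data satisfying (1), $\kappa\ge v(\text P)$, and $q$ with $\varepsilon=2^{-2^q}\le1/(6K)$;

`Output`: rank-one matrices $X_1,\dots,X_L$;

1. find $y$ with $|y-y^\star|\le\varepsilon$ by Algorithm 1;
2. let $u_l$ be the column of $(Z_l(y)+2\varepsilon I)^{-1}$ containing its largest diagonal entry, and set $U_l=u_lu_l^H/\|u_l\|^2$;
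3. form $G=[A_{ml}\bullet U_l]_{m,l}$ and compute $x=G^{-1}\mathbf1$;
4. output $X_l=x_lU_l$ for all $l$.

---

*Theorem 4.2:* Under its input assumptions, Algorithm 2 uses a number of operations polynomial in $L$, $K$, $\log\kappa$ and $q$. Furthermore:

(i) Its output satisfies the $L$ scalar constraints of (P) with equality and has cost at most $(1+6K\varepsilon)v(\text P)$.

(ii) Let $\zeta=(3K\varepsilon/\mu)^{1/2}$, where $\mu$ is the least positive eigenvalue of $Z^\star$, and let $\zeta=0$ if there is none. If $\zeta<1$, some rank-one optimal solution $X'$ satisfies $\sum_l\|X_l-X_l'\|\le6\kappa^2\zeta$.

*Proof:* See Appendix F. ■

A power budget supplies the bound $\kappa$, which gives the upper half of the classification.

*Theorem 4.3:* BUDGET and LOCATE are solvable in polynomial time with a PosSLP oracle.

*Proof:* See Appendix G. ■

## V. LOWER BOUNDS VIA THE DUAL

### A. Binary Networks

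In a *binary network*, each user has its own two-antenna base station. All targets and noise powers equal one, and there are no shaping constraints. User $l$ has channel $(1,1)^T$ from its own station. Station $l$ also has two disjoint sets $\mathcal S_l,\mathcal T_l$ of other users, whose channels from it are $(1,0)^T$ and $(0,1)^T$, respectively. All other channels vanish. Each $R_{ml}$ is the outer product of the corresponding channel.

In this section we take $\alpha=1$, which only rescales $y^\star$ in Proposition 4.1. For $y\ge0$, the constraint $Z_l(y)\succeq0$ becomes

$$
y_l\le\Big(1+\sum_{m\in\mathcal S_l}y_m\Big):\Big(1+\sum_{m\in\mathcal T_l}y_m\Big). \tag{6}
$$

The dual variables therefore combine like resistors in series and in parallel.

A *gate system* consists of variables $g_1,\dots,g_J$, called gates, and two affine forms $S_i(g),T_i(g)$ for each gate. Coefficients are integers in $[0,16]$, and constant terms are integers in $[1,16]$. We denote the linear parts by $S_i^0,T_i^0$. The system is *acyclic* if $S_i,T_i$ involve only earlier gates. In that case, the equations $g_i=S_i:T_i$ define the *values* of the gates.

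*Proposition 5.1:* From a gate system one can construct in polynomial time a binary network with $33J+60$ users such that:

(i) The network is infeasible if and only if the inequalities $g_i\le S_i^0(g):T_i^0(g)$ have a nonzero solution $g\ge0$.

(ii) If the system is acyclic, $y^\star$ consists of 33 copies of each gate value and 60 entries equal to $1/2$. Hence $v(\text{OBP})=33\sum_ig_i+30$.

*Proof:* See Appendix H. ■

### B. The Problem With a Power Budget

We simulate a straight-line program by pairs of nonnegative quantities, as in [11] and [20]. Two difficulties are specific to beamforming. Every gate has unavoidable constant terms, and every gate contributes to the total power. We absorb the constants in a matched attenuator, and we cancel the unwanted contributions exactly with additional users.

*Theorem 5.2:* PosSLP reduces in polynomial time to each of the following:

(i) BUDGET for binary networks, with an integer budget $P=O(L)$;

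(ii) BUDGET for a single base station with general-rank correlation matrices, unit noise powers, all targets equal to 10, and no shaping constraints;

(iii) LOCATE with $\delta=1/3$, for a binary network with one additional user whose own correlation matrix is $I$.

*Proof:* See Appendix I. ■

### C. The Problem Without a Power Budget

A *simple stochastic game* is played on a directed graph with a start vertex, a 0-sink and a 1-sink. Every other vertex has two successors, and the next vertex is chosen by Max, by Min or by a fair coin. The *value* of a vertex is the probability of reaching the 1-sink from it when Max maximizes and Min minimizes that probability. We know of no polynomial-time algorithm for these games, even with a PosSLP oracle. A quasipolynomial algorithm was recently announced in [21].

*Theorem 5.3:* (i) From a simple stochastic game one can construct in polynomial time a binary network that is infeasible if and only if the start vertex has value greater than $1/2$.

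(ii) There are feasible binary networks with arbitrarily large $L$ and $v(\text{OBP})\ge2^{2^{\Omega(L)}}$.

*Proof:* See Appendix J. ■

The idea of placing game values in the exponent of a very large number is taken from [13], [14]. Here that number has to be produced by interference alone, and we obtain it from a feedback loop whose gain is doubly exponentially close to one.

## VI. SUMMARY OF THE COMPLEXITY OF (OBP)

Table I collects the results. Equivalence refers to polynomial-time Turing reductions.

**TABLE I. Complexity of (OBP)**

| Task | Result | Reference |
|---|---|---|
| Feasible design with relative excess power $\varepsilon$, given $\kappa\ge v(\text P)$ | Operations polynomial in $L$, $K$, $\log\kappa$, $\log\log(1/\varepsilon)$ | Theorem 4.2 |
| BUDGET | Equivalent to PosSLP | Theorems 4.3, 5.2 |
| LOCATE | Equivalent to PosSLP | Theorems 4.3, 5.2 |
| FEASIBILITY | At least as hard as simple stochastic games | Theorem 5.3 |

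Both numerical parameters in the first row have a reason to be there.

First, consider the two-user binary network with $\mathcal S_1=\{2\}$, $\mathcal S_2=\{1\}$ and $\mathcal T_1=\mathcal T_2=\emptyset$. By (6), its optimal power is $\sqrt5-1$. After $t$ operations, every computed number is rational with denominator at most $2^{2^{O(t)}}$. By Liouville's inequality, accuracy $\varepsilon$ requires $\Omega(\log\log(1/\varepsilon))$ operations.

Second, Fact 2.2 bounds every finite optimal power doubly exponentially. Replacing $\log\kappa$ by $\log\log\kappa$ in Theorem 4.2 would therefore decide FEASIBILITY in polynomially many operations. By Theorem 5.3, simple stochastic games would then be solvable in polynomial time with a PosSLP oracle.

## VII. CONCLUSION

Under a power budget, exact downlink beamforming with SINR and null-shaping constraints is solvable in polynomial time if and only if PosSLP is. The upper bound rests on the sharpness of the dual optimum, and it extends to all normalized SDPs with that property. The algorithm establishes a complexity bound and is not proposed as a practical solver.

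Three questions remain open here: a matching upper bound for FEASIBILITY, the extension to soft-shaping and indefinite shaping constraints, and the PosSLP-hardness of BUDGET for one base station with rank-one channels and no shaping constraints.

## APPENDIX

### A. Proof of Proposition 3.1

For any $y$, let $\nu=\nu(y)=\max\{0,-\lambda_{\min}(Z(y))\}$. The point $y/(1+\nu)$ is feasible, because $Z(y)+\nu C\succeq0$. Applying (3) to it and multiplying by $1+\nu$ gives

$$
|y-y^\star-\nu y^\star|\le\kappa\,b^T(y^\star-y+\nu y^\star).
$$

Since $|y^\star|\le\kappa$ and $b^Ty^\star\le\kappa$,

$$
|y-y^\star|\le\kappa\,b^T(y^\star-y)+2\kappa^2\nu(y). \tag{7}
$$

Change the sign of $d$ if necessary so that $b^Td\ge0$, and put $H=\mathcal A(d)$. By (7), $s|d|\le2\kappa^2\nu(y^\star+sd)$ for $s>0$.

Choose $\mu>0$ with $Z^\star\succeq\mu(I-\Pi)$. For a unit vector $u$ with $r=\|(I-\Pi)u\|$,

$$
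u^H(Z^\star-sH)u\ge\mu r^2-s\|\Pi H\Pi\|-3s\|H\|r\ge-s\|\Pi H\Pi\|-\frac{9s^2\|H\|^2}{4\mu}.
$$

Thus $\nu(y^\star+sd)\le s\|\Pi H\Pi\|+O(s^2)$. Divide by $s$ and let $s\to0$. ■

### B. Proof of Proposition 3.2

We use the following result of [22]. Given a simplex in $\mathbb R^L$ and a half-space whose boundary contains its centroid, one can compute a simplex containing their intersection in polynomially many operations. Its volume is at most $\exp(-c/L^2)$ times the original volume, where $c>0$ is absolute.

Let

$$
\mathcal Y=\{y:Z(y)\succeq0,\ |y|\le\kappa\},\qquad\mathcal B=\{y:|y-\hat y|\le\Lambda\delta\},\qquad t=\frac{\delta}{3\kappa^2}.
$$

*The procedure.* Start with a simplex containing $\mathcal B$, of volume at most $(2L\Lambda\delta)^L$. At the current centroid $z$, proceed as follows.

- If $z\notin\mathcal Y\cap\mathcal B$, cut with a violated linear inequality, translated to pass through $z$. When $Z(z)\not\succeq0$, Gaussian elimination supplies $u$ with $u^HZ(z)u<0$, and the inequality is $u^HZ(y)u\ge0$.
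- Otherwise, record $z$ and cut with $b^Ty\ge b^Tz$. Note that $b\ne0$ by (2) and (3).

After $O(L^3\log(L\Lambda\kappa))$ cuts, the volume is below $(2t)^L$. Let $y'$ be the best recorded point. Return it if it exists and $|y'-\hat y|\le\Lambda\delta/2$, and report failure otherwise. This proves (iii).

The final simplex contains every point of $\mathcal Y\cap\mathcal B$ whose objective value is at least that of all recorded points. For $p\in\mathcal Y$, define

$$
Q(p)=(1-t)p+t[-1,1]^L.
$$

By (2), $[-1,1]^L\subseteq\mathcal Y$, so $Q(p)\subseteq\mathcal Y$. This cube has volume $(2t)^L$, and its points are within $2\delta/(3\kappa)$ of $p$. Consequently,

$$
p\in\mathcal Y,\ \ Q(p)\subseteq\mathcal B\quad\Longrightarrow\quad y'\text{ exists and }\ b^T(p-y')\le\frac{2\delta}{3\kappa}. \tag{8}
$$

(i) Suppose that $y'$ is returned and $|y'-y^\star|>\delta$. Put $p=y'+\delta(y^\star-y')/|y^\star-y'|\in\mathcal Y$. Then $Q(p)\subseteq\mathcal B$, while (3) gives $b^T(p-y')\ge\delta/\kappa$. This contradicts (8).

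(ii) If $|\hat y-y^\star|\le\Lambda\delta/4$, then $Q(y^\star)\subseteq\mathcal B$. By (8) and (3), $|y'-y^\star|\le\delta$. Hence $|y'-\hat y|\le\Lambda\delta/2$, and $y'$ is returned. ■

### C. Proof of Proposition 3.3

Put $E=Z(y)-Z^\star$ and $W_\star=(Z^\star+2eI)^{-1}$. Then $\|EW_\star\|\le1/2$ and

$$
W=W_\star T=T^HW_\star,\qquad T=(I+EW_\star)^{-1}.
$$

Since $\|T\|\le2$ and $\|T^{-1}\|\le3/2$, every matrix $H$ satisfies

$$
\tfrac49\|W_\star HW_\star\|\le\|WHW\|\le4\|W_\star HW_\star\|. \tag{9}
$$

Also $2eW_\star\Pi=\Pi$. Proposition 3.1 and (9) therefore give, for all $d$,

$$
|d|\le8\kappa^2e^2\|W_\star\mathcal A(d)W_\star\|\le18\kappa^2e^2\|W\mathcal A(d)W\|. \tag{10}
$$

In particular, (5) has a unique solution.

Let $d=\hat y-y^\star$. Since $Z(z)=Z^\star-\mathcal A(z-y^\star)$, the matrix $W\mathcal A(d)W$ is the orthogonal projection of $WZ^\star W$ onto a subspace. Hence

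$$
\|W\mathcal A(d)W\|\le\|WZ^\star W\|_F\le4n\|W_\star Z^\star W_\star\|\le\frac{4n\,\omega(e)}{e^2}.
$$

The last step uses $e^2\mu/(\mu+2e)^2\le\min\{\mu,e^2/\mu\}$ for $\mu>0$. Substitution in (10) gives $|d|\le72n\kappa^2\omega(e)=\Lambda\omega(e)/16$. ■

### D. Proof of Theorem 3.4

Step 1 succeeds because $|y^\star|\le\Lambda/4$. By Proposition 3.2(i), every round starts with $|y-y^\star|\le e$, and any output is correct.

By Propositions 3.2(ii) and 3.3, Refine$(\hat y,\delta)$ succeeds whenever $\omega(e)/4\le\delta\le1$. In particular, it succeeds for $\delta=e$. If Step 3 fails, the bisection can maintain one failing and one succeeding exponent until they are adjacent. It does not require success to be monotone in $\delta$. Since $\delta/2$ fails, the new error bound satisfies

$$
e_{\rm new}<\omega(e)/2\le e/2. \tag{11}
$$

The positive eigenvalues of the singular matrix $Z^\star$ divide $[\varepsilon,1]$ into at most $n$ closed intervals with no eigenvalue in their interiors. On such an interval $[\beta,\gamma]$, definition (4) gives $\omega(e)\le\max\{\beta,e^2/\gamma\}$.

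Suppose that consecutive rounds start at $e_0,\dots,e_j\in[\beta,\gamma]$. Since $e_{i+1}\ge\beta$, inequality (11) implies

$$
e_{i+1}/\gamma<\tfrac12(e_i/\gamma)^2.
$$

Thus $2^{-2^q}\le e_j/\gamma\le2^{1-2^j}$, and $j\le q$. The error bound decreases, so no interval is revisited. There are at most $n(q+1)$ rounds.

Each round solves one least-squares problem and calls Refine $O(q)$ times. Each required power of two takes $O(q)$ operations by repeated squaring. ■

### E. Proof of Proposition 4.1

We use a standard property of M-matrices [23, Ch. 6]. If a square matrix has nonpositive off-diagonal entries and maps some positive vector to a positive vector, then it has a nonnegative inverse.

(i) By scaling, (P) is infeasible exactly when the convex cone $\{(\sum_lA_{ml}\bullet X_l)_m:X_l\succeq0\}$ misses the open positive orthant. A separating hyperplane then gives $d$. The converse is immediate.

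(ii) If $X$ is feasible, then $(2X_l+sI)_l$ is strictly feasible for small $s>0$. The dual maximizes $\mathbf1^Ty$ subject to $y\ge0$ and $Z(y)\succeq0$, and $\mathbf1/2$ is strictly feasible for it. Hence there are optimal $X^\star,y^\star$ with $\mathbf1^Ty^\star=v(\text P)$ and $Z_l(y^\star)\bullet X_l^\star=0$. Constraint $l$ forces $X_l^\star\ne0$, so $Z_l(y^\star)$ is singular.

The matrix $G^\star=[A_{ml}\bullet X_l^\star]$ has nonpositive off-diagonal entries and satisfies $G^\star\mathbf1\ge\mathbf1$. Its inverse is therefore nonnegative. If $Z(y)\succeq0$, the $l$th entry of $(y^\star-y)^TG^\star$ is $Z_l(y)\bullet X_l^\star\ge0$. It follows that $y\le y^\star$. By (1), this applies to $y=\mathbf1$.

(iii) Condition (2) follows from (1). Part (ii) gives $L\le\kappa$ and $|y^\star|\le\kappa$. For feasible $y$, it also gives $|y^\star-y|\le\mathbf1^T(y^\star-y)=L\,b^T(y^\star-y)$. ■

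### F. Proof of Theorem 4.2

The operation count follows from Theorem 3.4 with $n\le LK$. Write $v=v(\text P)$ and $Z_l^\star=Z_l(y^\star)$.

(i) We have

$$
Z_l^\star+\varepsilon I\preceq Z_l(y)+2\varepsilon I\preceq Z_l^\star+3\varepsilon I.
$$

Since $Z_l^\star$ is singular, the diagonal entry $r$ selected in Step 2 is at least $1/(3K\varepsilon)$. Moreover, $u_l^HZ_l^\star u_l\le r$ and $\|u_l\|^2\ge r^2$. Therefore

$$
0\le a_l:=Z_l^\star\bullet U_l\le3K\varepsilon\le1/2. \tag{12}
$$

With $c_l=C_l\bullet U_l\ge1$, we obtain $G^Ty^\star=c-a\ge\mathbf1/2$. Hence $G^{-1}\ge0$ and $\mathbf1^TG^{-1}\le2(y^\star)^T$. It follows that $x\ge0$ and $\mathbf1^Tx\le2v$. The equation $Gx=\mathbf1$ gives the asserted equalities and forces $x>0$. The cost is

$$
c^Tx=v+a^Tx\le(1+6K\varepsilon)v.
$$

(ii) By (12), the unit vector $u_l/\|u_l\|$ is within $\zeta$ of $\mathrm{Null}(Z_l^\star)$. Let $U_l'$ be the rank-one projector onto the direction of its projection on that space. The trace norm of $U_l-U_l'$ is at most $2\zeta$.

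Apply Steps 3 and 4 to $U'$, obtaining $G'$, $x'$ and $X'$. The argument in (i), now with $a=0$, shows that $X'$ is optimal and $\mathbf1^Tx'\le v$.

By (1), each column of $G-G'$ has absolute sum at most $2\zeta$. Each column of $G^{-1}$ has sum at most $2\kappa$. From $x-x'=G^{-1}(G'-G)x'$ we get $\sum_l|x_l-x_l'|\le4\kappa^2\zeta$. Hence $\sum_l\|X_l-X_l'\|\le4\kappa^2\zeta+2\kappa\zeta\le6\kappa^2\zeta$. ■

### G. Proof of Theorem 4.3

Pass to (P), and put $P'=\alpha P$ and $\kappa=\max\{1,\lceil P'\rceil\}$. Then $\log\kappa$ is polynomial in the input length.

*BUDGET.* Apply Fact 2.2 to the set of $s$ for which (P) has a feasible point of cost at most $P'+s$. This gives $\eta=2^{-2^p}$, with $p$ polynomial, such that $v(\text P)>P'$ implies $v(\text P)>P'+\eta$. Choose a polynomial $q$ with $6K\varepsilon\kappa\le\eta$.

Run Algorithm 2 for its guaranteed number of operations. Reject if it does not finish or if it attempts to divide by zero. Otherwise, accept exactly when its output is feasible and has cost at most $P'+\eta$.

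If $v(\text P)\le P'$, Theorem 4.2(i) guarantees acceptance. If $v(\text P)>P'$, no output can pass the test.

*LOCATE.* The spectrum of $Z^\star$ is defined by an existential quadratic formula expressing primal feasibility, dual feasibility, equal objective values, $\|u\|^2=1$ and $Z(y)u=su$. This set is finite, so Fact 2.2 bounds its positive elements from below by $2^{-2^p}$ for a polynomial $p$.

By Theorem 4.2(ii), a polynomial $q$ brings the matrices $N_lX_lN_l^H/\alpha$ within $\delta/2$ of an optimal solution. Polynomially many comparisons then round their entries to the required accuracy.

Fact 2.1 completes the proof in both cases. ■

### H. Proof of Proposition 5.1

Create 60 *idle* users with $\mathcal S_l=\mathcal T_l=\emptyset$. For them, (6) reads $y_l\le1/2$. Also create 33 users for each gate, called its copies.

Let $l$ be a copy of gate $i$, with $S_i=s_0+\sum_js_jg_j$. Put $2(s_0-1)$ idle users and $s_j$ copies of each gate $j$ in $\mathcal S_l$. Define $\mathcal T_l$ likewise from $T_i$. The coefficient bounds allow these sets to be disjoint and to exclude $l$.

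(i) The condition on $d$ in Proposition 4.1(i) is (6) with the two constants removed. It forces $d_l=0$ for idle users. Given such a nonzero $d$, let $g_i$ be its maximum over the copies of gate $i$. Monotonicity gives $g_i\le S_i^0(g):T_i^0(g)$. Conversely, given $g$, assign $g_i$ to every copy of gate $i$.

(ii) For an acyclic system, the inequalities in (i) force $g=0$, so the network is feasible. The stated vector satisfies (6) with equality. By induction along the gates, it dominates every nonnegative solution of (6). It is therefore $y^\star$. ■

### I. Proof of Theorem 5.2

*Step 1: Encoding numbers.* Let $\Phi(x)=6(1+x)/(1-x)$, so that $\Phi(x)\Phi(-x)=36$. In circuit terms, $x$ is the reflection coefficient of the impedance $\Phi(x)$. Define

$$
x\oplus x'=\frac{x+x'-2xx'}{2-x-x'},
$$

which lies between $x$ and $x'$ when $|x|,|x'|<1$. With $S=\Phi(x)+\Phi(x')$, direct substitution gives

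$$
[\Phi(x):\Phi(x')]+[\Phi(-x):\Phi(-x')]=\Phi(xx'), \tag{13}
$$

$$
S:S=\Phi(x\oplus x'),\qquad2[\Phi(-x):\Phi(-x')]=\Phi(-(x\oplus x')), \tag{14}
$$

$$
8:(2+\Phi(x))=\Phi(x/4)-2. \tag{15}
$$

Identity (15) describes a classical matched T-attenuator.

A *wire carrying $x$*, where $|x|\le1/4$, is a pair of gates with values $\Phi(x)-2$ and $\Phi(-x)-2$. Each $\Phi(\pm x)$ is then an affine form with constant term 2, so it is an admissible gate input. The gates $16:16$ and $8:2$ carry $1/4$. Two gates $8:8$ carry $0$. Exchanging the two gates negates a wire.

Given wires for $x$ and $x'$, identities (13) and (14) express $\Phi(\pm xx')$ and $\Phi(\pm(x\oplus x'))$ as integer combinations of new gates. Applying (15) produces wires for

$$
xx'/4\qquad\text{and}\qquad(x\oplus x')/4,
$$

each with a bounded number of gates.

*Step 2: Simulating the program.* Extend the given program so that its output $a$ is replaced by $1-2a$. Write the resulting program as $a_0,\dots,a_h$. Then $a_h\ne0$, and we must decide whether $a_h<0$. With $B=2^{2^h}$, all terms satisfy $|a_i|+1\le B$.

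Starting from $1/4$, apply $x\mapsto x^2/4$ a total of $2h+2$ times. This gives a wire for a number $s_0$ with $0<s_0\le2^{-2^{2h+3}}$. We represent $a_i$ by two wires $(x_i,s_i)$, starting with $x_0=s_0$. Put $\xi=s_js_k/4$ and use the rules

$$
a_i=a_ja_k:\qquad x_i=\frac{x_jx_k}4,\quad s_i=\xi;
$$

$$
a_i=a_j\pm a_k:\qquad x_i=\frac14\Big(\frac{x_js_k}4\oplus\frac{\pm x_ks_j}4\Big),\quad s_i=\frac{\xi\oplus0}4.
$$

Always $0<s_i\le s_0$ and $\xi\le s_0$. Let $r_i=x_i/s_i$. In the first case, $r_i=r_jr_k$. In the second, with $t=r_j\pm r_k$ and $p=\pm r_jr_k$,

$$
r_i-t=\xi\,\frac{t^2-t-2p(2-\xi)}{2-t\xi}.
$$

Here $|t\xi|\le1/2$, because $r_j\xi$ and $r_k\xi$ are carried by wires. If $|r_j|,|r_k|\le B$, it follows that $|r_i-t|\le7B^2s_0$.

Let $\Delta_i=\max_{j\le i}|r_j-a_j|$. As long as $\Delta_{i-1}\le1$, we have $\Delta_i\le2B\Delta_{i-1}+7B^2s_0$. Since $\Delta_0=0$, induction gives

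$$
\Delta_h\le7B^2(2B)^hs_0\le2^{2^{2h+2}}s_0<1.
$$

Thus $x_h$ is nonzero and has the sign of $a_h$.

*Step 3: Cancelling the other contributions.* If $F$ is an admissible form with constant term at least 2, then

$$
\Gamma(F)=1:(F-1)=1-1/F
$$

is an admissible gate. For every gate constructed so far, add 36 gates as follows.

| Existing gate | Added gates | Total value |
|---|---|---|
| $\Phi(x)-2$ | 36 of $\Gamma(\Phi(-x))$ | 34 |
| $\Phi(x):\Phi(x')$ | 36 of $\Gamma(\Phi(-x)+\Phi(-x'))$ | 36 |
| $S:S=S/2$ | 18 each of $\Gamma(\Phi(-x))$ and $\Gamma(\Phi(-x'))$ | 36 |

The totals follow from $\Phi(x)\Phi(-x)=36$. The sum of all gate values is now a known integer $V$.

Finally, add one more gate of value $\Phi(x_h)-2$, with no compensation. By Proposition 5.1(ii),

$$
v(\text{OBP})=33\,(V+\Phi(x_h)-2)+30.
$$

This is at most $P=33(V+4)+30$ exactly when $x_h<0$. Part (i) follows.

*Step 4: One base station.* All gate values above are at most 10. Give one station $2L$ antennas, and give user $m$ the correlation matrix

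$$
R_m=\mathrm{diag}(R_{m1},\dots,10R_{mm},\dots,R_{mL})
$$

and the target 10. The dual constraint of user $l$ is

$$
I+\sum_{m\ne l}y_mR_m-y_lR_l/10\succeq0.
$$

Its $l$th diagonal block is the original constraint, so the dual feasible set can only shrink. At the original $y^\star$, each other block $j$ dominates $I-y_l^\star R_{lj}/10\succeq0$. Hence $y^\star$ remains feasible and the optimal value is unchanged. This proves (ii).

*Step 5: Locating a beam.* To the binary network add a user $0$ with unit target, unit noise and $R_{00}=I$, who hears no other station. Let the first antenna of its station be heard only by one user with dual value $\Phi(x_h)-2$. Let the second be heard only by one user with dual value $\Phi(-x_h)-2$. The earlier dual constraints are unchanged, and

$$
Z_0^\star=\mathrm{diag}(\Phi(x_h)-1,\ \Phi(-x_h)-1)-y_0^\star I.
$$

Complementarity forces $w_0w_0^H=\mathrm{diag}(1,0)$ if $x_h<0$, and $w_0w_0^H=\mathrm{diag}(0,1)$ if $x_h>0$. An approximation within $1/3$ distinguishes the two cases. A budget of ten per user is sufficient, which proves (iii). ■

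### J. Proof of Theorem 5.3

*Step 1: Facts about games.* We use the following results of [12]. The question whether the start value exceeds $1/2$ reduces in polynomial time to *stopping* games, in which a sink is reached with probability one under all strategies. Such games have optimal positional strategies. At each nonsink vertex, the value is the maximum, minimum or average of the values of its successors, according to its type.

Let the stopping game have $h$ vertices. By Cramer's rule, its values are rational with denominators at most $4^h$. Under positional strategies, a sink is reached within $h$ moves with probability at least $2^{-h}$. The expected duration is therefore at most $H=h2^h$. Put

$$
N=4^{h+1}(H+3),\qquad N'=N/2+H+2,\qquad M=\frac{3^N+1}2,\qquad M'=\frac{3^{N'}-1}2.
$$

*Step 2: Gains close to one.* We specify the homogeneous inequalities of Proposition 5.1(i), and set all constant terms of the gate system to one. A linear inequality $g\le F$ is available as $g\le(2F):(2F)$.

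Let $\varphi=\Phi/6$, and let $z$ be any gate. The form $2z$ and the gate $z:z$ have greatest values $\varphi(1/3)z$ and $\varphi(-1/3)z$. Identity (13) is homogeneous in its four inputs. Apply it, and its version with $x'$ negated, along the binary expansion of an integer $k\ge1$. With $O(\log(k+1))$ acyclic auxiliary gates, we obtain linear forms $F_k^\pm[z]$ such that

$$
F_k^\pm[z]\le\varphi(\pm3^{-k})\,z. \tag{16}
$$

Equality holds when all the auxiliary inequalities are tight. If $z=0$, all the auxiliary gates vanish.

*Step 3: The system.* Introduce gates $z,t,o$, and a gate $g_i$ for each nonsink vertex. Identify $z$ with the 0-sink and $t$ with the 1-sink. Impose

$$
t\le z+F_N^-[t]. \tag{17}
$$

For a vertex $i$ with successors $j,k$, impose

$$
g_i\le\begin{cases}g_j+g_k,&\text{Max},\\(2g_j):(2g_k),&\text{Min},\\(g_i+g_j):(g_i+g_k),&\text{coin}.\end{cases} \tag{18}
$$

The last inequality is equivalent to $g_i^2\le g_jg_k$; this is a ladder-network realization of the geometric mean, cf. [24]. Close the loop by

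$$
o\le z:g_{\rm start},\qquad z\le F_{N'}^+[o]. \tag{19}
$$

By (16), the auxiliary gates can be chosen to satisfy (17) exactly when $t\le Mz$. For $z>0$, the gate $o$ and its auxiliary gates can be chosen to satisfy (19) exactly when $g_{\rm start}\ge M'z$.

*Step 4: Start value greater than $1/2$.* The start value is then at least $1/2+4^{-h-1}$. Set $z=1$, $t=M$ and $g_i=M^{\mathrm{val}(i)}$. These satisfy (18). Since $M\ge3^{N-1}$,

$$
\log_3g_{\rm start}\ge N/2+N4^{-h-1}-1=N'.
$$

Thus $g_{\rm start}\ge M'$. The system has a nonzero solution, and the network is infeasible.

*Step 5: Start value at most $1/2$.* Take any nonnegative solution and any $z'>z$. Put $f_i=\log_3\max\{g_i/z',1\}$. At the 0-sink, $f_i=0$, and at the 1-sink, $f_i\le N$. By (18), according to the type of vertex,

$$
f_i\le1+\max\{f_j,f_k\},\qquad f_i\le1+\min\{f_j,f_k\},\qquad f_i\le\frac{f_j+f_k}2.
$$

Let Max choose a successor with the larger $f$, and let Min use an optimal positional strategy. Summing expectations along the play gives $f_i\le H+N\,\mathrm{val}(i)$. Letting $z'\downarrow z$ yields

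$$
g_i\le3^{H+N\,\mathrm{val}(i)}\,z. \tag{20}
$$

If $z>0$, then $g_{\rm start}\le3^{N'-2}z<M'z$, which contradicts (19). Hence $z=0$. Then (17), (19) and (20) force all gates to vanish. By Proposition 5.1(i), the network is feasible. This proves (i).

*Step 6: Large optimal power.* For an arbitrary integer $N\ge2$, keep only (17), its auxiliary gates, and a gate $z$ whose two inputs are the constant 1. The homogeneous system has only the zero solution, so the network is feasible. It has $O(\log N)$ users.

Set $z=1/2$ and $t=M/2$, and make the homogeneous auxiliary inequalities tight. Assign these values to the copies and zero to the idle users. The result satisfies (6). Weak duality gives $v(\text{OBP})\ge M/2>3^N/4$, which proves (ii). ■
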